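# A quasi-polynomial approximation scheme for the deadheading cost of the Undirected Rural Postman Problem on minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deadheading cost of a rural postman tour is its length in excess of that of the required edges. The best approximation ratio known to us for this objective is 3, even on planar graphs. It is shown that on undirected graphs excluding a fixed minor, and for every fixed $\varepsilon>0$, the ratio $1+\varepsilon$ can be attained deterministically in quasi-polynomial time. The non-negative costs and the set of required edges are arbitrary. The proof combines a quantitative form of the spanning tree dominance relation of Ghiani and Laporte with a new separator theorem. In contrast, the linear relaxation with all connectivity and cocircuit inequalities can be off by a factor arbitrarily close to 3 on planar graphs.

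**Key words.** Undirected Rural Postman Problem – deadheading – Eulerian extension – approximation scheme – planar graphs – graph minors

## 1. Introduction

This article presents an approximation scheme for the *Undirected Rural Postman Problem* (RPP) on planar and minor-free graphs. The data are a connected graph $G(V,E)$ with $n$ vertices, a cost $c_e\ge 0$ for each edge, and a set $R\subseteq E$ of *required* edges. A closed walk containing every required edge is sought. All traversals other than one for each required edge are *deadheadings*, and their total cost is to be minimized. Its minimum is denoted by $z^*$. In this form the RPP is also known as the minimum cost Eulerian extension problem.

Deadheading is the only part of a route that a planner can influence: it is the idle mileage of a street service vehicle, or the pen-up travel of a plotter. It is the objective in the formulation of Corberán and Sanchis (1994) and in the branch-and-cut algorithm of Ghiani and Laporte (2000), which was tested on a street network and on grids, among other graphs. Adding the constant $c(R)$ makes no difference to an exact algorithm, but it changes the meaning of an approximation. A tour within one percent of the optimal length may deadhead many times more than necessary.

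Most known guarantees concern the total length $c(R)+z^*$. Frederickson (1979) obtained the ratio $3/2$, and Li, Li, Li, Xie and Yang (2026) went slightly below it. For the deadheading cost, a minimum parity correction together with a doubled spanning tree on the required components gives the ratio 3 (see van Bevern, Fluschnik and Tsidulko, 2020, Lemma 3.12). We are not aware of a better ratio, even for planar graphs and quasi-polynomial time.

Two extreme cases are well understood. If $R$ is connected, the problem is solved by matching (Edmonds and Johnson, 1973). If each required component is a single vertex, it is the Subset Traveling Salesman Problem, which has polynomial approximation schemes on planar graphs (Klein, 2006) and on minor-free graphs (Le, 2020). The difficulty in between is that a component may be very long compared with $z^*$. It provides connectivity for free, but it does not carry parity, so it cannot be contracted. Embeddings into graphs of small treewidth (Cohen-Addad, Le, Pilipczuk and Pilipczuk, 2023; Le, 2026) preserve distances, but do not limit the number of components that straddle a separator.

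We prove that if $G$ has no $K_h$ minor, a solution of deadheading cost at most $(1+\varepsilon)z^*$ can be found deterministically in time $2^{\mathrm{poly}(h,\,1/\varepsilon,\,\log n)}$, after polynomial preprocessing. Planar graphs are covered by $h=5$. The result extends to required vertices, to open routes and to any number of uncapacitated depots. The running time is quasi-polynomial for fixed $h$ and $\varepsilon$; we do not obtain a polynomial bound.

Section 2 develops the dominance argument, and Sect. 3 turns it into a formulation in which connectivity can be bought at every distance scale. The separator theorem is proved in Sect. 4. The algorithm is stated in Sect. 5 and analyzed in Sect. 6, where the linear relaxation is also examined. Conclusions follow in Sect. 7.

## 2. Dominance relations

We work with a slightly more general problem. The *components* $V_1,\dots,V_p$ are the vertex sets of the connected components of $R$, possibly together with further single vertices that must be visited. Their union is $V_R$, and $T\subseteq V_R$ is any set of even cardinality. Let $\delta(S)$ be the set of edges with exactly one end in $S$. For a vector $x$, write $x(F)=\sum_{e\in F}x_e$ and $c(x)=\sum_e c_ex_e$. Let $R+x$ be the multigraph on $V$ consisting of $R$ and $x_e$ copies of each edge $e$. The problem is:

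$$\mathrm{RPP}^{(T)}\qquad \text{minimize } c(x)$$

subject to

$$x(\delta(v)) \text{ is odd if and only if } v\in T\qquad (v\in V), \tag{1}$$

$$V_R \text{ lies in one connected component of } R+x, \tag{2}$$

$$x_e\ge 0 \text{ and integer}\qquad (e\in E). \tag{3}$$

The RPP is the case where $T$ is the set of vertices of odd degree in $R$. Once $T$ is fixed, loops can be dropped and parallel edges replaced by a cheapest one, which is required if any of them was. We thus assume that $G$ is simple, that $n\ge2$, and that $G$ has no $K_h$ minor, where $h\ge3$. Some optimal solution has $x_e\le2$ for all $e$, and hence at most $n^2$ edge copies.

Let $d$ denote the distance in $G$. Let $MST_C$ be a minimum spanning tree of the complete graph on the components with lengths $d(V_i,V_j)$, and let $\mu$ be its length. Our starting point is the following result.

**Dominance Relation.** (Ghiani and Laporte, 2000). On the graph of shortest paths between vertices of $V_R$, the RPP has an optimal solution in which only edges of $MST_C$ are deadheaded twice.

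Thus connectivity that is not supplied by the other deadheadings is best bought by doubling edges of $MST_C$. We shall measure the price of doing so, scale by scale.

We first normalize the costs. Double the connected component of $R+x$ containing $V_R$, where $x$ is optimal, and follow an Euler tour. The stretches between successive visits to $V_R$ that join different components consist of deadheadings, so that

$$\mu\le 2z^*. \tag{4}$$

Let $J$ be a minimum cost $T$-join. Adding the doubled paths of $MST_C$ to $J$ gives a feasible solution of cost $\bar z=c(J)+2\mu\le5z^*$. We may assume $\bar z>0$. For $\varepsilon\le1/3$, put

$$\theta=\frac{\varepsilon\bar z}{5n^2},\qquad c'_e=1+\left\lfloor \frac{\min\{c_e,3\bar z\}}{\theta}\right\rfloor .$$

A solution $x$ within a factor $1+\varepsilon$ of the optimum for $c'$ satisfies

$$\theta c'(x)\le(1+\varepsilon)(z^*+n^2\theta)\le(1+3\varepsilon)z^*<3\bar z.$$

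It therefore uses no edge with $c_e>3\bar z$, and $c(x)\le\theta c'(x)\le(1+3\varepsilon)z^*$.

After dividing $\varepsilon$ by 3, we may consequently assume that all costs are integers between 1 and $c_{\max}\le16n^2/\varepsilon$. From now on $d$, $\mu$ and $z^*$ refer to these costs. Let $L$ be the least integer with $(3/2)^L\ge9n^2c_{\max}$. Then $L=O(\log(n/\varepsilon))$, $L\ge9$ and $9z^*\le2^L$.

The next notion is a form of the moats used in primal-dual algorithms (Goemans and Williamson, 1995).

**Definition.** Let $r(v)=d(v,V_R)$. For $t\ge0$, consider the graph formed by the vertices $v$ with $2r(v)\le t$, the required edges, and the edges $uv$ with $r(u)+c_{uv}+r(v)\le t$. The vertex sets of its connected components are the *$t$-moats*. Their number is $\kappa(t)$.

Each moat is connected in $G$. It contains a shortest path from each of its vertices to $V_R$, and hence contains a component. As $t$ increases, moats grow and merge, so two moats that intersect are nested. We need two further facts.

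1) *Two components lie in the same $t$-moat if and only if they are joined by a chain of components at successive distances at most $t$.* Indeed, every edge of a path of cost at most $t$ between vertices of $V_R$ belongs to the above graph. Conversely, components nearest to the two ends of an edge of that graph are at distance at most $t$.

2) *Two $t$-moats at distance at most $s$ lie in the same $(t+s)$-moat.* Indeed, every edge $uv$ of a shortest path between them has $r(u)+c_{uv}+r(v)\le t+s$.

For a vector $x$, let $\kappa_x(t)$ be the number of classes of the equivalence relation on components generated by "being connected in $R+x$" and "lying in the same $t$-moat".

**Proposition 1.** *We have $\mu=\int_0^\infty(\kappa(t)-1)\,dt$. Any $x$ satisfying (1) and (3) can be extended in polynomial time to a feasible solution, at an additional cost of $2\int_0^\infty(\kappa_x(t)-1)\,dt$.*

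*Proof.* Run Kruskal's algorithm on the components, starting from the classes that are connected in $R+x$. By fact 1, exactly $\kappa_x(t)-1$ of the chosen connections are longer than $t$. Their total length is therefore $\int_0^\infty(\kappa_x(t)-1)\,dt$. Adding two copies of a shortest path for each gives (2) and preserves (1). The same count with $x=0$ gives the formula for $\mu$. □

We now select finitely many scales. Put $m=\lceil128/\varepsilon\rceil$, $s_i=2^{i-1}/m$ and $t_0=0$. For $1\le i<L$, divide $[2^{i-1},2^i]$ into $m$ equal intervals. Choose one of them, $[t_i,t_i+s_i]$, such that

$$\kappa(t_i)-\kappa(t_i+s_i)\le\frac{\kappa(2^{i-1})-1}{m}. \tag{5}$$

A $t_i$-moat $M$ has *level* $i$ and *weight* $w(M)=2^i$. Moats of different levels are regarded as different even if their vertex sets coincide. There is only one moat of level $L-1$, since $2^{L-2}\ge nc_{\max}$.

A moat of level $i$ is *crowded* if another moat of level $i$ lies at distance at most $s_i$ from it. The moats of level 0 are the components, and none is crowded. Let $\mathcal M$ be the set of moats, of all levels, that are not crowded and do not contain $V_1$.

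**Proposition 2.** *a) The total weight of $\mathcal M$ is at most $8z^*$.*

*b) The total weight of the crowded moats is at most $\varepsilon z^*/8$.*

*c) If a path has cost at most $2D$, then the moats of $\mathcal M$ that meet it and have weight at most $D$ have total weight at most $5mLD$.*

*Proof.* For every level, $\kappa(t_i)\le\kappa(2^{i-1})$; for $i=0$ both sides equal $p$. Since $\kappa$ is non-increasing, Proposition 1 and (4) give

$$\sum_i2^i\big(\kappa(2^{i-1})-1\big)\le4\sum_i\int_{2^{i-2}}^{2^{i-1}}(\kappa(t)-1)\,dt\le4\mu\le8z^*.$$

This proves a).

By fact 2, a crowded moat of level $i$ shares its $(t_i+s_i)$-moat with another moat of level $i$. There are thus at most $2(\kappa(t_i)-\kappa(t_i+s_i))$ crowded moats of level $i$. By (5), their weight over all levels is at most $16z^*/m$, which proves b).

Distinct moats of $\mathcal M$ of level $i$ are more than $s_i$ apart. The path in c) therefore meets at most $1+2D/s_i$ of them. If $2^i\le D$, their weight is at most $2^i+4mD\le5mD$. Summing over the levels proves c). □

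## 3. A new formulation

Proposition 1 allows a moat to be treated as connected to its surroundings in return for a fee proportional to its weight. We express this by means of an augmented graph $G^+$ with node set $V\cup\mathcal M\cup\{\rho\}$, where $\rho$ is a new root.

The *parent* of $M\in\mathcal M$ is the moat of lowest level among those of $\mathcal M$ that contain $M$ and have a higher level than $M$. If there is none, the parent is $\rho$. The *edges* of $G^+$ are those of $E$ and, for each $M\in\mathcal M$, a *moat edge* of cost $4w(M)$ between $M$ and its parent.

In addition, $G^+$ has *links*. Each vertex of $V_1$ is linked to $\rho$. Each vertex of $V_j$, $j\ge2$, is linked to the node representing the level 0 moat $V_j$. Links have no variables and no cost, and do not count in degrees. Two nodes are *connected by $x$* if they are joined by a path made of links and of edges with $x_e>0$. The new formulation is:

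$$\mathrm{RPP}^{(\mathcal M)}\qquad\text{minimize } c(x)$$

subject to

$$x(\delta(v))\text{ is odd if and only if } v\in T\qquad(v\text{ a node of }G^+), \tag{6}$$

$$\text{every vertex of } V_R \text{ is connected to }\rho\text{ by }x, \tag{7}$$

$$x_e\ge0\text{ and integer}\qquad(e\text{ an edge of }G^+). \tag{8}$$

Every solution of $\mathrm{RPP}^{(T)}$ is a solution of $\mathrm{RPP}^{(\mathcal M)}$ that uses no moat edge. The converse holds up to a small error.

**Proposition 3.** *A feasible solution $x^+$ of $\mathrm{RPP}^{(\mathcal M)}$ can be converted in polynomial time into a feasible solution of $\mathrm{RPP}^{(T)}$ of cost at most $c(x^+)+\varepsilon z^*/2$.*

*Proof.* The restriction $x$ of $x^+$ to $E$ satisfies (1). Call a moat *charged* if it is crowded, or if it belongs to $\mathcal M$ and $x^+$ uses the edge to its parent.

Fix a level $i$, and let $\mathcal K$ be one of the classes counted by $\kappa_x(t_i)$, other than that of $V_1$. We claim that one of the level $i$ moats whose components belong to $\mathcal K$ is charged. Suppose not, so that all these moats are in $\mathcal M$. Let $Y$ consist of the vertices connected in $R+x$ to a component of $\mathcal K$, and of the nodes of $\mathcal M$ of level at most $i$ whose components belong to $\mathcal K$.

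No link and no edge used by $x$ leaves $Y$. Every child of a moat of $Y$ is in $Y$. The parent of a moat of $Y$ of level less than $i$ has level at most $i$, and is in $Y$. The edges from the level $i$ moats of $Y$ to their parents are unused. Hence no vertex of $Y$ is connected to $\rho$, contradicting (7).

It follows that $\kappa_x(t_i)-1$ is at most the number of charged moats of level $i$. As $\kappa_x$ is non-increasing and $t_{i+1}\le2^{i+1}$, the additional cost in Proposition 1 is at most $4\sum_i2^i(\kappa_x(t_i)-1)$. This is at most four times the weight of the charged moats. The crowded moats contribute at most $\varepsilon z^*/2$ by Proposition 2b), and the others at most $c(x^+)-c(x)$. □

## 4. Separator properties

The graph $G^+$ need not exclude any minor, even when $G$ is planar. We show that it can nevertheless be divided in a balanced way at a low price. The division is found in two stages, the first for the edges and the second for the moats. Throughout, $G(U)$ is the subgraph of $G$ induced by $U$.

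We use the region growing lemma of Garg, Vazirani and Yannakakis (1996) in the following form. Let $H$ be a subgraph of $G$, let $g_e>0$ be weights, and put $\Phi=\sum_{e\in E}g_ec_e$. Given a vertex of $H$ and $D>0$, one can find in polynomial time a ball $K$ of $H$ around that vertex, of radius at most $D$, such that

$$g(\delta_H(K))\le\frac{\ln(n+1)}{D}\Big(\frac{\Phi}{n}+\sum_{e\in E(H),\ e\cap K\ne\emptyset}g_ec_e\Big). \tag{9}$$

**Definition.** Let $U\subseteq V$ and let $D$ be a positive integer. A *$D$-hierarchy* on $U$ is a family of non-empty subsets of $U$, called *cells*, any two of which are nested or disjoint, with the following properties.

1) Every vertex of $U$ lies in at least one and at most $L$ cells.
2) Any two vertices of a cell $X$ are joined in $G(X)$ by a path of cost at most $2D$.
3) The *core* of a cell, consisting of its vertices that lie in no smaller cell, is the union of at most $h$ vertex-disjoint trees of $G$, each of cost at most $2hD$.

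An edge is *split* by the hierarchy if its ends lie in two disjoint cells.

The cores will be obtained by the method of Alon, Seymour and Thomas (1990) and Plotkin, Rao and Smith (1994). A standard multiplicative reweighting then makes the construction independent of the unknown solution.

**Proposition 4.** *One can construct, in time polynomial in $n$, $L$ and $D$, a list of $D$ $D$-hierarchies on $U$ such that every edge $e$ is split by at most $7L^2c_e$ of them.*

*Proof.* We first construct one hierarchy for given weights $g$, by applying two operations to $U$.

The first operation partitions the current set into balls satisfying (9), each grown in the subgraph induced by the vertices not yet taken. These balls are cells.

The second operation is applied to each such cell $X$. It maintains a partition of $X$ into sets $A$, $B$ and pairwise adjacent trees $\Theta_1,\dots,\Theta_k$. Initially $B=X$. As long as $|B|>2|X|/3$, the first applicable rule is used.

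- *a)* If some tree has no neighbor in $B$, discard it and move its vertices to $A$.
- *b)* Choose any $v_0\in B$, and a neighbor $v_j\in B$ of each $\Theta_j$. If, for some $j\ge0$, at most half of $B$ is within distance $D$ of $v_j$ in $G(B)$, move to $A$ a ball of $G(B)$ around $v_j$ satisfying (9).
- *c)* Otherwise the balls of radius $D$ around the $v_j$ intersect pairwise. A tree of shortest paths from $v_0$ to $v_1,\dots,v_k$ in $G(B)$ then costs at most $2kD$. Remove it from $B$ and call it $\Theta_{k+1}$.

The trees form a complete minor, so there are always fewer than $h$ of them. Rules b) and c) shrink $B$, and rule a) reduces $k$, so the process ends. Its last step is b) or c), and before that step $|A|<|X|/3$. If the last step is b), it leaves $|B|>|X|/3$. In both cases the final sets satisfy $|A|,|B|\le2|X|/3$. Moreover, every edge between $A$ and $B$ lies in the boundary of a ball taken by rule b).

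The final trees form the core of $X$, and both operations are repeated on $A$ and on $B$. The recursion has depth at most $1+\log_{3/2}n\le L$, so a $D$-hierarchy results.

Every split edge lies in the boundary of one of the balls, in the graph in which that ball was grown. At a given depth, each operation produces at most $n$ balls, and an edge occurs in the sum in (9) for at most one of them. Since $\ln(n+1)\le L$, the set $F$ of split edges satisfies

$$g(F)\le 4L^2\Phi/D. \tag{10}$$

Now start with $g_e=1/c_e$ and construct $D$ hierarchies in succession. After each one, multiply $g_e$ by $1+1/c_e$ for every edge that it splits. This increases $\Phi$ by $g(F)$, so by (10) the final value of $\Phi$ is at most $|E|\exp(4L^2)$. An edge that is split $N_e$ times ends with $g_ec_e=(1+1/c_e)^{N_e}\ge2^{N_e/c_e}$. Hence $N_e/c_e\le\log_2|E|+6L^2\le7L^2$. □

We come to the main structural result. Put

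$$\eta=\frac{\varepsilon}{324L},\qquad \ell=\left\lceil \frac{3L}{\eta}\right\rceil,\qquad \Lambda=24h^4L^2\ell^2(2h^2+5m).$$

The proof uses the principle that random paths in a minor-free graph must often intersect. This comes from Biswal, Lee and Rao (2010); related arguments were applied to intersection graphs by Matoušek (2014) and Lee (2017). Here a single moat may cross arbitrarily many cells, and we cannot afford to remove them all. Of two intersecting routes, however, one can always be used to destroy the other cheaply.

**Proposition 5.** *Let a $D$-hierarchy on $U\ne\emptyset$ be given, and let $\mathcal N\subseteq\mathcal M$ consist of moats of weight at most $D$, not necessarily contained in $U$. In time $2^{O(L\ell)}$ one can partition $U$ into sets $A_0,Z_0,B_0$ such that:*

*a) $|A_0|,|B_0|\le2|U|/3$;*

*b) every edge between $A_0$ and $B_0$ is split;*

*c) $Z_0$ is the union of at most $\Lambda$ vertex-disjoint trees of $G$, of total cost at most $\Lambda D$;*

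*d) the moats of $\mathcal N$ meeting both $A_0$ and $B_0$ have total weight at most $\eta\,w(\mathcal N)+\Lambda D$.*

*Proof. Routes.* For every cell $X$ and all $u,v\in X$, fix a path $P(X,u,v)$ from $u$ to $v$ in $G(X)$ of cost at most $2D$. A *route* from $u_1$ to $v_k$ is a sequence

$$(X_1,u_1,v_1),\ M_1,\ (X_2,u_2,v_2),\ \dots,\ M_{k-1},\ (X_k,u_k,v_k)\qquad(1\le k\le\ell),$$

where $X_j$ is a cell containing $u_j$ and $v_j$, and $M_j\in\mathcal N$ contains $v_j$ and $u_{j+1}$. Its *paths* are the $P(X_j,u_j,v_j)$. Its *trace* is the union of the vertex sets of its paths and moats, and is connected in $G$. There are at most $nL$ cells and at most $nL$ moats, and $n^4L^2\le2^{3L}$. Hence there are at most $\exp(3L\ell)-1$ routes.

A route $Q$ *hits* a route $Q'$ if a cell of $Q'$ contains a cell of $Q$, or if a moat of $Q'$ meets a path of $Q$. We observe:

$$\text{if the traces of two routes intersect, then one of them hits the other.} \tag{11}$$

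Indeed, if two paths meet, their cells are nested. If a path meets a moat, the definition applies directly. If two moats meet, one contains the other. The smaller contains a vertex of a path of its own route, so the larger meets that path.

*Deletions.* We shall select routes one at a time. When $Q$ is selected, we delete every cell that contains a cell of $Q$, and every moat of $\mathcal N$ that meets a path of $Q$. A route is *live* if none of its cells and moats has been deleted. Thus no route hit by a selected route is live.

Let $Z_0$ be the union of the cores of the deleted cells, and call the maximal undeleted cells *blocks*. Every cell containing a deleted cell is deleted. Hence a vertex is in $Z_0$ exactly when all cells containing it are deleted, and the blocks partition $U\setminus Z_0$.

*Regions.* Initially, and again after each selection, we group the blocks into regions. All blocks and all undeleted moats are first made available. A region starts as one available block. An available moat meeting the region is a *border* moat if it also meets an available block outside the region, and an *inside* moat otherwise. While the border moats weigh more than $\eta$ times the inside moats, add to the region all available blocks that meet a border moat. When this stops, the blocks of the region and the moats meeting it become unavailable, and the next region is started.

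An enlargement turns all border moats into inside moats. After $k\ge1$ enlargements the inside weight is therefore at least $(1+\eta)^{k-1}\ge2^{\eta(k-1)}$. Since $w(\mathcal N)\le2^L$, we have $k\le1+L/\eta$, and so $2k+1\le\ell$. Consequently, any two vertices of a region are joined by a live route.

An undeleted moat meeting two regions is a border moat of the first region that it meets, at the time when that region is completed. Each moat is inside at most one region. The undeleted moats meeting two regions thus weigh at most $\eta\,w(\mathcal N)$.

*Choice of a route.* If no region has more than $|U|/2$ vertices, the selection stops. Otherwise let $Y$ be such a region. Define a *random route* by choosing $u,v\in Y$ independently and uniformly, and then a live route from $u$ to $v$ uniformly. We claim that some route hits the random route with probability at least $h^{-4}$.

Choose independent uniform vertices of $Y$: a vertex $a_i$ for each $i\in\{1,\dots,h\}$, and a vertex $b_{ij}=b_{ji}$ for each unordered pair of distinct indices. For each ordered pair $(i,j)$, choose independently a uniform live route $Q_{ij}$ from $a_i$ to $b_{ij}$. Call $(i,j)$ and $(i',j')$ *unrelated* if $i\ne i'$ and $\{i,j\}\ne\{i',j'\}$. In that case $Q_{ij}$ and $Q_{i'j'}$ are independent copies of the random route.

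Suppose that in some outcome all unrelated pairs have disjoint traces. Take a path $P_{ij}$ from $a_i$ to $b_{ij}$ within the trace of $Q_{ij}$. For $i<j$, let $P'_{ij}$ be the part of $P_{ij}$ preceding its first vertex on $P_{ji}$, and let $P'_{ji}=P_{ji}$. The path $P'_{ij}$ contains $a_i$, because $a_i$ lies on $P_{ik}$ for a third index $k$, and $(i,k)$ and $(j,i)$ are unrelated. The $h$ sets $\bigcup_{j\ne i}V(P'_{ij})$ are then connected, pairwise disjoint and pairwise adjacent. They form a $K_h$ minor, which is impossible.

In every outcome, therefore, one of fewer than $h^4/2$ unrelated pairs has intersecting traces. Two independent random routes thus intersect with probability at least $2h^{-4}$. By (11) and symmetry, the first hits the second with probability at least $h^{-4}$. This proves the claim. A route with the stated property is found by enumeration and selected.

*Number of selections.* Let $N_{uv}$ be the number of live routes from $u$ to $v$, and put

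$$\Psi=\sum_{u,v\in U}\ln(1+N_{uv}),\qquad\text{so that}\qquad 0\le\Psi\le3L\ell|U|^2.$$

When $N\ge1$ decreases to $N'$, the quantity $\ln(1+N)$ decreases by at least $(N-N')/(2N)$. By the claim, a selection decreases $\Psi$ by at least $|Y|^2/(2h^4)>|U|^2/(8h^4)$. The number $q$ of selections is therefore at most $24h^4L\ell$.

At most $q\ell L$ cells are deleted. Their cores consist of at most $q\ell Lh$ disjoint trees, of total cost at most $2q\ell Lh^2D$. This gives c). By Proposition 2c), the deleted moats weigh at most $5q\ell mLD\le\Lambda D$.

At the end, every region has at most $|U|/2$ vertices. Add regions to $A_0$ in order of decreasing size until $|A_0|\ge|U|/3$ or none is left, and put the others in $B_0$. This gives a). An edge between $A_0$ and $B_0$ joins two different blocks, which gives b). A moat meeting both sets is deleted or meets two regions, which gives d). □

## 5. Approximation algorithm

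The algorithm buys the trees of a separator, shrinks them, and solves the two sides recursively. This pattern goes back to the schemes for the Traveling Salesman Problem of Arora, Grigni, Karger, Klein and Woloszyn (1998) and Grigni (2000). Our boundary conditions resemble the interfaces of Traub, Vygen and Zenklusen (2020).

**Definition.** A *subproblem* consists of a set $U$ of nodes of $G^+$, a family $\mathcal H$ of pairwise disjoint sets of nodes outside $U$, called *hubs*, and a *demand*. Every link or moat edge with one end in $U$ must have its other end in $U$ or in a hub. The demand specifies a parity for each hub, a partition of $\mathcal H$ into classes, and a subset of hubs called *anchors*.

The graph $G^+(U,\mathcal H)$ consists of the edges and links with one end in $U$ and the other in $U$ or in a hub, each hub being shrunk to a single node. A non-negative integer vector $x$ on its edges is *feasible* if, in this graph:

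- (i) a node of $U$ has odd degree exactly when it belongs to $T$, and each hub has the specified parity;
- (ii) any two hubs of the same class are connected by $x$;
- (iii) every vertex of $U\cap V_R$ is connected by $x$ to an anchor.

$\mathrm{RPP}^{(\mathcal M)}$ is the subproblem with $U=V\cup\mathcal M$ and the single hub $\{\rho\}$, which is an anchor of even parity. Put $\lambda=\lceil14L^2\Lambda/\eta\rceil$. A subproblem is treated as follows.

**Step 1 (Small solutions).** Record as candidates all feasible vectors with at most $\lambda$ edge copies. If $U\cap V=\emptyset$, go to Step 6.

**Step 2 (Separation).** Consider every integer $D$, $1\le D\le2^L$, such that $U$ contains at most $\lambda$ moats of weight greater than $D$. Call these moats *heavy*, and the other moats of $U$ *light*. For each hierarchy on $U\cap V$ given by Proposition 4, compute $A_0,Z_0,B_0$ by Proposition 5, taking the light moats as $\mathcal N$. For each $Z_1\subseteq A_0$ with $|Z_1|\le\lambda$, perform Steps 3 to 5.

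**Step 3 (New hubs).** Let $\mathcal C$ be the set of moats of $U$ that are heavy or meet both $A_0$ and $B_0$. Put $Z=Z_0\cup Z_1\cup\mathcal C$. Let $\Theta$ be the graph on the nodes $Z\cup\mathcal H$ formed by the trees of Proposition 5c) and the edges from the light moats of $\mathcal C$ to their parents. Each connected component of $\Theta$, viewed as a set of nodes of $G^+$, is a *new hub*. Let $\mathcal H'$ be the family of new hubs.

**Step 4 (Recursion).** The moats of $U$ outside $\mathcal C$, with the moat edges between them, form a forest. Assign each of its trees to side $B$ if its moat of highest level meets $B_0$, and to side $A$ otherwise. Let $A$ consist of $A_0\setminus Z_1$ and the moats of side $A$. Let $B$ consist of $B_0$ and the moats of side $B$. Solve $(A,\mathcal H')$ and $(B,\mathcal H')$ recursively for every demand.

**Step 5 (Combination).** Call an edge or link of $G^+(U,\mathcal H)$ *central* if it has no end in $A\cup B$. Form every sum $x^A+x^B+x^0$, where $x^A$ and $x^B$ were returned in Step 4 and $x^0$ consists of at most $|\mathcal H'|^2$ copies of central edges. If possible, add one or two copies of every edge of $\Theta$ so that (i) holds. Record the result as a candidate if it is feasible.

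**Step 6 (Selection).** Return a cheapest candidate, or report failure if there is none.

**Proposition 6.** *The graph $\Theta$ is a forest in $G^+(U,\mathcal H)$, and $|\mathcal H'|\le|\mathcal H|+\Lambda+2\lambda$. No link or moat edge joins $A$ and $B$. In particular, the recursive calls are made on subproblems.*

*Proof.* A light moat of $\mathcal C$ meets both $A_0$ and $B_0$. If its parent is in $U$, the parent also meets both sets and belongs to $\mathcal C$. Otherwise the parent lies in a hub. Following parents from a light moat of $\mathcal C$, we therefore arrive at a heavy moat or at a hub. The moat edges of $\Theta$ thus form trees, each containing exactly one such node.

The remaining components of $\Theta$ are isolated hubs and heavy moats, the trees on $Z_0$, and the single vertices of $Z_1$. This proves the first two assertions.

No moat edge joins $A$ and $B$, by construction. In each tree of Step 4, the moat of highest level contains all the others, and it does not meet both $A_0$ and $B_0$. Hence no moat of side $A$ meets $B_0$, and no moat of side $B$ meets $A_0$. A moat is linked only to vertices that it contains, so no link joins $A$ and $B$. □

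Since $\Theta$ is a forest, the multiplicities in Step 5 are determined by working inward from the leaves. They exist if and only if each tree of $\Theta$ contains an even number of nodes of wrong parity.

## 6. Performance guarantees

Write $w(U)$ for the total weight of the moats that are nodes of $U$.

**Proposition 7.** *Let $k\ge0$ be an integer, and consider a subproblem with $|U\cap V|<(3/2)^k$. Suppose that it has a feasible vector $y$ that uses no moat edge and satisfies $c(y)\le z^*$. Then the algorithm returns a feasible vector of cost at most*

$$c(y)+18k\eta\,\big(c(y)+w(U)\big).$$

*Proof.* We use induction on $k$. Put $\beta=c(y)+w(U)$, so that $\beta\le9z^*\le2^L$. If $U\cap V=\emptyset$, which includes the case $k=0$, then $y=0$. If $\beta<\Lambda/\eta$, then $y$ has at most $\lambda$ edge copies. In both cases $y$ is recorded in Step 1.

*Choice of the branch.* Otherwise let $D=\lfloor\eta\beta/\Lambda\rfloor\ge1$. Then

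$$\Lambda D\le\eta\beta,\qquad \beta/D\le2\Lambda/\eta.$$

There are at most $\beta/D\le\lambda$ heavy moats, so $D$ is considered in Step 2. By Proposition 4, the average number of split edge copies of $y$ over the $D$ hierarchies is at most $7L^2c(y)/D\le\lambda$. Take a hierarchy for which this number is at most $\lambda$.

Let $Z_1$ consist of the ends in $A_0$ of those edges between $A_0$ and $B_0$ that $y$ uses. By Proposition 5b), $|Z_1|\le\lambda$. In this branch $y$ uses no edge between $A$ and $B$. Hence $y=y^A+y^B+y^0$, where the three terms lie on $G^+(A,\mathcal H')$, on $G^+(B,\mathcal H')$ and on the central edges. By Proposition 5c) and d),

$$c(\Theta)\le\Lambda D+4\big(\eta\,w(U)+\Lambda D\big)\le9\eta\beta. \tag{12}$$

*Choice of the demands.* Declare a new hub to be an anchor if $y$ together with $\Theta$ connects it to an anchor of $\mathcal H$. For $(A,\mathcal H')$, demand these anchors, the parities of $y^A$ at the new hubs, and the partition of $\mathcal H'$ into the classes connected by $y^A$.

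The vector $y^A$ clearly satisfies (i) and (ii). For (iii), follow a path by which $y$ connects a vertex of $A\cap V_R$ to an anchor of $\mathcal H$. This path cannot step directly from $A$ to $B$. Its first node outside $A$ therefore belongs to a new hub, which is an anchor. Thus $y^A$ is feasible. The demand for $B$ is defined in the same way.

By Proposition 5a), the induction hypothesis applies to both sides with $k-1$. Since $c(y^A)+w(A)+c(y^B)+w(B)\le\beta$, Step 4 returns vectors with

$$c(x^A)+c(x^B)\le c(y^A)+c(y^B)+18(k-1)\eta\beta. \tag{13}$$

Obtain $x^0$ from $y^0$ as follows. Drop all edges with both ends in the same new hub. For each pair of new hubs joined by $y^0$, keep one of the copies between them if their number is odd, and two if it is even. Then $c(x^0)\le c(y^0)$, and $x^0$ is tried in Step 5.

*Feasibility.* The sum $x^A+x^B+x^0$ has the correct parity at all nodes of $A\cup B$. On each tree of $\Theta$, its total degree has the same parity as that of $y$. Each tree thus has an even number of nodes of wrong parity, and Step 5 produces a vector $x$ satisfying (i).

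Consider two new hubs connected by $y$ together with $\Theta$. After the trees of $\Theta$ are shrunk, a path between them breaks into stretches between successive new hubs. Each stretch lies in $G^+(A,\mathcal H')$, lies in $G^+(B,\mathcal H')$, or is a central edge or link. Its ends remain connected by $x^A$, by $x^B$, by $x^0$ or by the link. As $x$ uses every edge of $\Theta$, the two hubs are connected by $x$. This proves (ii), and shows that $x$ connects every new anchor to an anchor of $\mathcal H$.

Each vertex of $(A\cup B)\cap V_R$ is connected to a new anchor by $x^A$ or $x^B$. Each vertex of $Z\cap V_R$ lies in a new anchor, since $y$ is feasible. Hence (iii) holds.

Finally, $c(x)\le c(x^A)+c(x^B)+c(y^0)+2c(\Theta)$, and the stated bound follows from (12) and (13). □

**Theorem.** *There is a deterministic algorithm that, given $0<\varepsilon\le1$ and an instance of $\mathrm{RPP}^{(T)}$ on an $n$-vertex graph with no $K_h$ minor, returns a solution of cost at most $(1+\varepsilon)z^*$. After polynomial preprocessing, it runs in time $2^{\mathrm{poly}(h,\,1/\varepsilon,\,\log n)}$. In particular, the deadheading cost of the RPP has a quasi-polynomial approximation scheme on every class of graphs excluding a fixed minor.*

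*Proof.* Normalize the costs as in Sect. 2 and apply the algorithm to $\mathrm{RPP}^{(\mathcal M)}$. In Proposition 7, take $k=L$ and let $y$ be an optimal solution of $\mathrm{RPP}^{(T)}$. By Proposition 2a), the returned vector costs at most

$$z^*+18L\eta\cdot9z^*=(1+\varepsilon/2)z^*.$$

Proposition 3 converts it into a solution of cost at most $(1+\varepsilon)z^*$.

The recursion has depth at most $L$. By Proposition 6, no subproblem has more than $\nu=1+L(\Lambda+2\lambda)$ hubs. One call considers at most $2^{2L}$ hierarchies and at most $(n+1)^\lambda$ sets $Z_1$ for each. For each such choice there are at most $(4\nu)^\nu$ demands per side and $2^{O(L\nu^2)}$ vectors $x^0$. Step 1 and each application of Proposition 5 also take time $2^{O(L\nu^2)}$. The total time is thus $2^{O(L^2\nu^2)}$, and $L$ and $\nu$ are polynomially bounded in $h$, $1/\varepsilon$ and $\log n$. □

**Corollary.** *On graphs with no $K_h$ minor, the same guarantee on the deadheading cost holds, with a time bound of the same form:*

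*a) when vertices as well as edges are required;*

*b) when the route must start at a given vertex $s$ and end at a given vertex $t\ne s$;*

*c) when $R$ is to be covered by uncapacitated closed walks, each through some vertex of a given set of depots of any size.*

*Proof.* Case a) is included in $\mathrm{RPP}^{(T)}$. For b), require $s$ and $t$, and replace $T$ by $T\triangle\{s,t\}$. For c), join a new vertex to all depots by required edges of prohibitive cost, and leave $T$ unchanged. The new graph has no $K_{h+1}$ minor. Constraint (2) now states that every connected component of the original graph $R+x$ that meets $V_R$ contains a depot. □

We finally compare the theorem with the lower bound of Ghiani and Laporte (2000). Their relaxation has a variable in $[0,1]$ for each edge, with twin variables for the edges of $MST_C$. It imposes the connectivity inequalities $x(\delta(S))\ge2$ for every non-empty proper union $S$ of components. It also imposes the cocircuit inequalities of Barahona and Grötschel (1986), which hold for every binary vector with the correct parities. The bound was almost exact in their experiments, but planarity alone does not make it so.

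**Proposition 8.** *For every odd $k\ge3$ there is a planar RPP instance with $z^*\ge3k^2-2k$ on which this relaxation has value at most $k^2+k+2$.*

*Proof.* Draw $k+2$ horizontal lines, a vertex $s$ below them and a vertex $t$ above them. Draw side by side $k$ internally disjoint paths $P_1,\dots,P_k$ from $s$ to $t$. Each goes from $s$ to the lowest line, zigzags in $k$ passes between the lowest and the highest line, and then goes to $t$. It has a vertex wherever it meets a line. Its $k^2+k+2$ edges are not required and have cost 1.

To *tie* two vertices is to join them by a required cycle of length four through two new vertices. On each of the $k$ inner lines, tie consecutive vertices of the same path. This creates $k$ components for each path, called its *rows*. On each outer line, tie all consecutive vertices. Tie $s$ and $t$ to their neighbors on $P_1$, and add a required edge $st$ around the drawing. The outer lines, $s$ and $t$ then belong to one component $V_1$. Required edges cost $3k^2$. The graph is planar, $V_R=V$ and $T=\{s,t\}$. The unit edges are retained by the shortest path preprocessing.

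Give the value $1/k$ to each unit edge, using only one variable of a twin pair, and the value 0 to all other variables. This vector is the average of $k$ binary vectors with the correct parities, so it satisfies all cocircuit inequalities. Let $S$ be a non-empty union of components other than $V_1$. It contains a row of some $P_a$. Each of the $k$ passes of $P_a$ starts and ends in $V_1$ and visits that row, so $x(\delta(S))\ge2$. The remaining connectivity inequalities follow by complementation. The vector is thus feasible, and it costs $k^2+k+2$.

An integer solution that deadheads a required edge costs at least $3k^2$. In any other solution, the parity of $x_e$ is constant along each $P_a$, and it is odd on at least one path. An odd path costs at least $k^2$. On an even path, at least $k$ distinct edges are needed to connect its rows, and each is used at least twice. The total is at least $k^2+2k(k-1)$. □

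## 7. Conclusions

On planar graphs, and on all graphs excluding a fixed minor, the deadheading cost of the Undirected RPP can be approximated to any fixed precision in quasi-polynomial time. The error is measured against the deadheading alone, however long or numerous the required components are. On these graphs the problem is therefore not APX-hard, unless every problem in NP has a quasi-polynomial algorithm. On general graphs it is APX-hard, since it contains the metric Traveling Salesman Problem. Proposition 8 shows that the guarantee cannot be certified by the relaxation with connectivity and cocircuit inequalities.

The exponents in our time bound are large, and the algorithm is not intended to compete with branch-and-cut in practice. Whether a polynomial approximation scheme exists remains open, even for planar graphs.

## References

1. Alon, N., Seymour, P., Thomas, R. (1990): A Separator Theorem for Nonplanar Graphs. J. Amer. Math. Soc. **3**, 801–808
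2. Arora, S., Grigni, M., Karger, D., Klein, P., Woloszyn, A. (1998): A Polynomial-Time Approximation Scheme for Weighted Planar Graph TSP. Proc. SODA 1998
3. Barahona, F., Grötschel, M. (1986): On the Cycle Polytope of a Binary Matroid. J. Comb. Theory B **40**, 40–62
4. van Bevern, R., Fluschnik, T., Tsidulko, O.Yu. (2020): On Approximate Data Reduction for the Rural Postman Problem: Theory and Experiments. Networks **76**; arXiv:1812.10131
5. Biswal, P., Lee, J.R., Rao, S. (2010): Eigenvalue Bounds, Spectral Partitioning, and Metrical Deformations via Flows. J. ACM **57**(3)
6. Cohen-Addad, V., Le, H., Pilipczuk, Ma., Pilipczuk, Mi. (2023): Planar and Minor-Free Metrics Embed into Metrics of Polylogarithmic Treewidth with Expected Multiplicative Distortion Arbitrarily Close to 1. arXiv:2304.07268
7. Corberán, A., Sanchis, J.M. (1994): A Polyhedral Approach to the Rural Postman Problem. Eur. J. Oper. Res. **79**, 95–114
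8. Edmonds, J., Johnson, E.L. (1973): Matching, Euler Tours and the Chinese Postman. Math. Program. **5**, 88–124
9. Frederickson, G.N. (1979): Approximation Algorithms for Some Postman Problems. J. ACM **26**, 538–554
10. Garg, N., Vazirani, V.V., Yannakakis, M. (1996): Approximate Max-Flow Min-(Multi)Cut Theorems and Their Applications. SIAM J. Comput. **25**, 235–251
11. Ghiani, G., Laporte, G. (2000): A Branch-and-Cut Algorithm for the Undirected Rural Postman Problem. Math. Program. **87**, 467–481
12. Goemans, M.X., Williamson, D.P. (1995): A General Approximation Technique for Constrained Forest Problems. SIAM J. Comput. **24**, 296–317
13. Grigni, M. (2000): Approximate TSP in Graphs with Forbidden Minors. Proc. ICALP 2000
14. Klein, P.N. (2006): A Subset Spanner for Planar Graphs, with Application to Subset TSP. Proc. STOC 2006
15. Le, H. (2020): A PTAS for Subset TSP in Minor-Free Graphs. Proc. SODA 2020
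16. Le, H. (2026): Planar Graphs Embed into Graphs with Treewidth $O(\log n/\epsilon)$. arXiv:2611.31072
17. Lee, J.R. (2017): Separators in Region Intersection Graphs. Proc. ITCS 2017; arXiv:1608.01612
18. Li, H., Li, J., Li, W., Xie, R., Yang, X. (2026): Approximating the Rural Postman Problem below 3/2. arXiv:2608.27607
19. Matoušek, J. (2014): Near-Optimal Separators in String Graphs. Combin. Probab. Comput. **23**, 135–139
20. Plotkin, S., Rao, S., Smith, W.D. (1994): Shallow Excluded Minors and Improved Graph Decompositions. Proc. SODA 1994
21. Traub, V., Vygen, J., Zenklusen, R. (2020): Reducing Path TSP to TSP. Proc. STOC 2020; arXiv:1907.10376
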